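# An Exact Return Threshold for Learning Non-Markov Gaussian Rewards in Subquadratically Many Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) methods can stall on non-Markovian tasks, and tree search is often added in the hope of further progress. We determine how much can be gained in a model of sequence generation. An agent chooses $T$ actions from a fixed finite set. Its terminal reward is a Gaussian process whose covariance is $T$ times a fixed nonlinear polynomial, with nonnegative coefficients, in the normalized Hamming similarity. As $T\to\infty$, one constant $\Lambda$ governs this problem. No algorithm using $o(T^2)$ episodes has expected return above $(\Lambda+o(1))T$, even with a simulator and unlimited computation. For every $\kappa>0$, a method tuned to the covariance attains $(\Lambda-\kappa)T$ from $O(T)$ episodes, which it uses only through REINFORCE estimates. Level-by-level tree search of subexponential width, guided by uniform-rollout values, stays strictly below $\Lambda$. For quadratic covariance and sufficiently many actions, $O(T^2)$ episodes suffice to exceed $\Lambda$. The upper bound allows arbitrary adaptive linear measurements. It therefore also gives an unconditional, tight limit for optimizing the corresponding Ising and Potts spin glasses with $o(T)$ gradient evaluations.

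## 1 Introduction

In text generation and molecular design, an object is built one action at a time and scored as a whole. Such tasks are history-based decision processes (HDPs). Two families of reinforcement learning methods apply to them directly. PG methods adjust a parameterized policy and so share information among histories (Williams, 1992). Monte Carlo tree search (MCTS) keeps separate statistics for each history and explores optimistically (Kocsis & Szepesvári, 2006).

Morimura et al. (2022) combined the two in PG-MCTL, a mixture of a PG policy and a tree learned online. Their first benchmark draws the dominant part of the reward from a Gaussian process with a Hamming-distance covariance. On it, REINFORCE learned quickly and then stalled, the tree improved slowly, and the mixture did better than either. They asked for an analysis of where such methods converge, and suggested that a tree might carry PG past plateaus and poor local optima.

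This raises a question that the analysis of one update rule cannot answer. Is the plateau caused by the use of gradients, or by the task? In the first case, a suitable search procedure could remove it. In the second, every learner meets it.

We answer this question for a long-horizon version of that benchmark, with deterministic transitions and polynomial covariance (Assumption 1). The task has a plateau of its own. For every episode budget $n$ with $T\ll n\ll T^2$, the best possible expected return is $(\Lambda+o(1))T$. A specially designed update rule reaches this level from policy gradients alone. Within this range, a tree may repair a weak gradient method, but it cannot improve the leading-order return of the best one.

The reward is a mixed $p$-spin glass, and constants such as $\Lambda$ are familiar in that subject. The tight upper bounds we know of there require the algorithm to be stable, for example Lipschitz in the random coefficients (Huang & Sellke, 2022). That condition is not available for a long sequence of discontinuous tree decisions. Our main contribution is an upper bound that restricts only the number of observations.

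Section 2 defines the problem. Section 3 introduces $\Lambda$, states the upper bound, and gives an algorithm that attains it. Section 4 reviews related work. Section 5 compares $\Lambda$ with tree search and with the global optimum, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem setting

An episode consists of $T$ actions from a set of size $A$. Each observation repeats the preceding action, so a history is a prefix of the action sequence.

Put $d=A-1$. Represent the actions by unit vectors $e_1,\dots,e_A\in\mathbb R^d$ with $\langle e_a,e_b\rangle=-1/d$ for $a\ne b$, and let $\Delta$ be their convex hull. A complete sequence is a point of $\mathcal X=\{e_1,\dots,e_A\}^T\subset\mathbb R^{Td}$. Define
$$R(x,x')=\langle x,x'\rangle/T.$$
On $\mathcal X$ this equals $1-A\,\mathrm{Ham}(x,x')/(dT)$. The return $G(x)$ is a centered Gaussian process, drawn once before learning, with
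$$\mathbb E\,G(x)G(x')=T\,\xi(R(x,x')).$$

**Assumption 1.** The number $A\ge2$ and the polynomial $\xi(q)=\sum_{p=1}^P\gamma_p^2q^p$, with $P\ge2$ and $\gamma_P\ne0$, are fixed as $T\to\infty$.

We realize the process as
$$G(x)=\langle J,\Phi(x)\rangle,\qquad \Phi(x)=\bigoplus_{p=1}^P\gamma_pT^{-(p-1)/2}x^{\otimes p},$$
where $J$ has independent standard normal entries. This also defines $G$ on all of $\mathbb R^{Td}$. The learner knows $\xi$ but not $J$.

An *$n$-query algorithm* chooses at most $n$ vectors $v_i$ in sequence and observes $\langle J,v_i\rangle$. It then outputs $X\in\mathcal X$. Each choice may be any measurable function of the earlier answers and of private randomness. An episode is the query $v=\Phi(x)$. The output may be a draw from a learned policy, or the best sequence seen.

### 2.2 Policy gradient

A point $m\in\Delta^T$ specifies the policy $\pi^m$ that chooses the actions independently with means $m_j$:
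$$\pi^{m_j}(a)=\frac{1+d\langle m_j,e_a\rangle}{A}.$$
Its expected return is $\Upsilon(m)=\langle J,\bar\Phi(m)\rangle$, where $\bar\Phi(m)=\mathbb E_{x\sim\pi^m}\Phi(x)$. The map $\bar\Phi$ is affine in each block $m_j$, and we extend it as such to $\mathbb R^{Td}$.

For interior $m$, two independent episodes $x,x'\sim\pi^m$ give the REINFORCE estimate
$$\big(G(x)-G(x')\big)\nabla_m\log\pi^m(x).\tag{1}$$
It is unbiased for $\nabla\Upsilon(m)$, with the second episode serving as a baseline.

### 2.3 Tree search

The *rollout value* of a prefix is its mean return under uniformly random completion:
$$V(x_1,\dots,x_k)=\Upsilon(x_1,\dots,x_k,0,\dots,0).$$
A sampled rollout costs one query, and so does an exact rollout value. Hence MCTS, PG-MCTL and AlphaZero-type learners are query algorithms, whatever their networks or selection rules, provided that calls to the true reward inside a simulator are counted. An exact gradient of $G$ or $\Upsilon$ costs $Td$ queries.

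## 3 The return threshold

Section 3.1 defines the threshold, and Section 3.2 explains why it arises. Sections 3.3 and 3.4 give the two matching bounds.

### 3.1 A control problem for one position

A *scheme* consists of a finite filtration $\mathcal F_0\subset\dots\subset\mathcal F_L$ and two adapted processes:

- a martingale $M_0,\dots,M_L$ with values in $\Delta$;
- a walk $W_0=0,W_1,\dots,W_L$ in $\mathbb R^d$, where $W_l-W_{l-1}$ is independent of $\mathcal F_{l-1}$ and has law $\mathcal N(0,(s_l-s_{l-1})I)$, for constants $0=s_0\le\dots\le s_L$.

The field $\mathcal F_0$ need not be trivial. Put $q_l=\mathbb E|M_l|^2$. The scheme is *admissible* if
$$s_l\le\xi'(q_{l-1}),\qquad l=1,\dots,L.\tag{2}$$
Its *value* is $\mathbb E\langle M_L,W_L\rangle$. Define $\Lambda=\Lambda(\xi,A)$ as the supremum of the values of all admissible schemes, over all $L$.

For $A=2$, this is a discrete-time, inequality-constrained form of the control problem of El Alaoui et al. (2021).

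### 3.2 General approach

One may read $M_l$ as a forecast of the final action at a typical position, and $W_l$ as the evidence collected about that position. A derivative of $G$ at a point of squared norm $qT$ has variance about $\xi'(q)$. Constraint (2) thus says that evidence becomes available only as the learner commits to its answer.

A general algorithm has no such structure, since it can examine many candidates and commit at the very end. We create the structure in the analysis. An observer is shown a small random fraction $\varepsilon$ of the *final output* before learning starts. This gives the observer a noisy, unbiased copy of the output at an information cost of $O(\varepsilon T)$.

Each normalized query defines a polynomial in the output, which the observer linearizes at the noisy copy. The mean squared error is $O_\varepsilon(1/T)$ per query, so its total is $o(T)$ when $n=o(T^2)$. The return then separates into one martingale per position, and these martingales yield a nearly admissible scheme.

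### 3.3 Analysis of arbitrary algorithms

**Theorem 1.** Under Assumption 1, for every $\kappa>0$ there is $c>0$ such that, for all sufficiently large $T$, every algorithm making at most $cT^2$ queries satisfies
$$\Pr\big(G(X)\ge(\Lambda+\kappa)T\big)\le e^{-cT}.$$

Memory, computation and adaptivity are unrestricted. Besides the learners of Section 2.3, the theorem covers simulated annealing for $o(T)$ sweeps under any schedule. It also covers every first-order method with $o(T)$ gradient evaluations, followed by any rounding.

Random transitions and additional rewards that are independent of $J$ can be simulated with private randomness. The bound therefore still applies to the Gaussian term when they are present, with $\mathcal X$ the set of sequences on which that term is defined.

### 3.4 Implementation

Algorithm 1 is a form of incremental message passing (Montanari, 2019; El Alaoui et al., 2021) driven by sampled episodes. An orthogonal projection replaces the usual Onsager correction.

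**Algorithm 1: incremental PG**

*Given:* a batch factor $B$, and Lipschitz maps $F_0,\dots,F_L$ into a compact subset of the interior of $\Delta$.

1. Draw independent Gaussian seeds $\omega_j$ and set $m^0_j=F_0(\omega_j)$ for $j\le T$.
2. For $l=1,\dots,L$:
   - Average $BT$ independent copies of (1) at $m^{l-1}$ to obtain $g^l$.
   - Form $\Gamma_l=\big(\xi'(R(m^{i-1},m^{k-1}))\big)_{i,k\le l}$. Let $(c_{lk})_{k\le l}$ be the last row of the inverse of its lower triangular Cholesky factor.
   - Let $\Pi_l$ project onto $\{m^0,\dots,m^{l-1}\}^\perp$, and set $z^l=\Pi_l\sum_{k\le l}c_{lk}g^k$.
   - Set $m^l_j=F_l(\omega_j,z^1_j,\dots,z^l_j)$ for every $j$.
3. Output $X\sim\pi^{m^L}$.

If some $\Gamma_l$ is singular, the algorithm stops and outputs a uniform sequence.

**Theorem 2.** Under Assumption 1, for every $\kappa>0$ there are $L$, $B$ and $F_0,\dots,F_L$, depending only on $(\xi,A,\kappa)$, such that Algorithm 1 uses at most $2BLT$ episodes and
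$$\liminf_{T\to\infty}\mathbb E\,G(X)/T\ge\Lambda-\kappa.$$

The maps $F_l$ come from a nearly optimal scheme. We make no such claim for ordinary gradient ascent.

**Corollary 1.** Under Assumption 1, let $\mathcal R_T(n)$ be the supremum of $\mathbb E\,G(X)/T$ over learners using $n$ episodes. Then
$$\mathcal R_T(n)\to\begin{cases}0&\text{if }n=o(T),\\ \Lambda&\text{if }n/T\to\infty\text{ and }n=o(T^2).\end{cases}$$
The same limits hold for $n$-query algorithms.

## 4 Related work

Several results bound the speed of a particular learning rule. Softmax PG can take exponential time (Li et al., 2021), and UCT and its AlphaZero variant can take super-exponential time (Orseau & Munos, 2024). On the positive side, lookahead can remove some poor stationary points of PG (Koren et al., 2025; DeWeese & Qu, 2026). Dorard & Shawe-Taylor (2010) use Gaussian-process priors for tree search. These works do not determine the best return available to all learners.

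In spin glass theory, incremental optimization originates with Subag (2021), Montanari (2019) and El Alaoui et al. (2021). Theorem 2 adapts their idea to general alphabets and episodic feedback. Its proof uses Gaussian conditioning and orthogonalization, as in Bolthausen (2014) and Montanari & Wu (2022).

The closest predecessor of Theorem 1 is Huang & Sellke (2022). For even mixtures on the sphere and the cube, they establish the algorithmic threshold for algorithms whose output overlaps concentrate. This class includes Lipschitz first-order methods run for a bounded number of iterations. Gamarnik et al. (2020) give related obstructions for low-degree algorithms. Theorem 1 needs no stability or evenness, and it allows a number of gradient iterations proportional to $T$. The two kinds of result are not nested, because a stable algorithm may read all of $J$.

Unconditional query thresholds are known for the continuous random energy model, where the covariance depends on the common prefix (Addario-Berry & Maillard, 2020). Distinct subtrees have independent increments in that model. Under a Hamming covariance, observations in one subtree are informative about the others. Feige et al. (2020) study the related problem of finding cliques with subquadratically many probes, and obtain bounds for a constant number of adaptive rounds.

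Two tools in our proof are borrowed: the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) and the representation of entropy by a drift (Föllmer, 1985). To our knowledge, linearizing adaptive queries at a noisy copy of the eventual output is new.

## 5 Two comparisons

We compare $\Lambda$ analytically with two natural reference values.

### 5.1 Level-by-level tree search

A *level-by-level search of width $K$* keeps a nonempty set $\mathcal S_k$ of at most $K$ prefixes of length $k$, each extending a member of $\mathcal S_{k-1}$. It may choose $\mathcal S_k$ using private randomness and the exact rollout values of *all* prefixes of length at most $k$. Beam search is an example, and greedy decoding has width one. Define
$$\Lambda_{\rm tree}=g_A\int_0^1\sqrt{\xi'(t)}\,dt,\qquad g_A=\mathbb E\max_a\langle e_a,N\rangle,\quad N\sim\mathcal N(0,I_d).$$

**Proposition 1.** Under Assumption 1, every level-by-level search of width $e^{o(T)}$ satisfies $\mathbb E\max_{x\in\mathcal S_T}G(x)\le(\Lambda_{\rm tree}+o(1))T$. Greedy decoding attains this value, and $\Lambda_{\rm tree}<\Lambda$.

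Thus Algorithm 1, with linearly many episodes, outperforms all these searches. Searches that backtrack are covered by Theorem 1 but not by this proposition.

### 5.2 The global optimum

**Proposition 2.** Let $\xi(q)=q^p$ with $p\ge2$. Then
$$\lim_{A\to\infty}\frac{\Lambda(\xi,A)}{\sqrt{2\log A}}=\frac{2\sqrt p}{p+1}<1.$$
For each fixed $A$ and all large $T$, a computationally unrestricted learner with $O(T^p)$ episodes finds a maximizer of $G$, and its expected return is at least $(\sqrt{2\log A}-2)T$.

Taking $p=2$ and $A$ large shows that $o(T^2)$ cannot in general be replaced by $O(T^2)$ in Corollary 1. Taking $p$ large shows that the plateau can be an arbitrarily small fraction of the optimum.

## 6 Conclusion

For sequence generation with a polynomial Hamming Gaussian reward, the optimal learning curve is asymptotically flat between linear and quadratic episode budgets. A method based on REINFORCE estimates reaches its height, and no combination with tree learning exceeds it to leading order in that range.

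We have shown that the plateau ends at order $T^2$ only for quadratic covariance and large action sets. It may last longer for other covariances, or for two actions. The exact threshold under stochastic transitions and the return of ordinary gradient ascent also remain open.

## Appendix A: Proofs

### A.1 Preliminaries

Constants $C$ depend only on $(\xi,A)$ unless stated otherwise. We use Gaussian concentration, the Sudakov–Fernique comparison, and the following two standard facts.

**Gaussian conditioning.** If $v_1,\dots,v_n$ are adaptively chosen orthonormal queries, their answers $y_i$ are independent standard normals. Given the answers and the private randomness, $J$ is $\sum_iy_iv_i$ plus a standard Gaussian vector on the orthogonal complement. By Gram–Schmidt, every algorithm can be put in this form. We pad it to exactly $n$ queries using dummy coordinates of $J$.

**Föllmer's theorem.** Suppose the law of a process $\beta$ on $[0,n]$ has finite relative entropy $D$ with respect to Wiener measure. Then there is an adapted process $\varphi$ such that $\beta_s-\int_0^s\varphi$ is a Brownian motion in the filtration of $\beta$, and $\mathbb E\int_0^n\varphi^2=2D$.

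Write $\partial_v$ for a directional derivative. Differentiating $\langle\Phi(m),\Phi(m')\rangle=T\xi(R)$, with $R=R(m,m')$, gives
$$\begin{aligned}\langle\partial_v\Phi(m),\Phi(m')\rangle&=\xi'(R)\langle v,m'\rangle,\\ \langle\partial_v\Phi(m),\partial_{v'}\Phi(m')\rangle&=\xi'(R)\langle v,v'\rangle+\xi''(R)\langle v,m'\rangle\langle v',m\rangle/T.\end{aligned}\tag{3}$$
For a set $S$ of positions, $\nabla_S$ denotes the tensor of mixed derivatives with one derivative in each block of $S$. Tensor norms are Euclidean unless stated otherwise.

**Lemma 1.** The following hold uniformly over $m,m'\in\Delta^T$.

1. $|\bar\Phi(m)-\Phi(m)|\le C$, and $\langle\bar\Phi(m),\bar\Phi(m')\rangle=T\xi(R(m,m'))+O(1)$.
2. $|\partial_v\bar\Phi(m)-\partial_v\Phi(m)|^2\le C|v|^2/T$.
3. If $a=\langle h,\bar\Phi(\cdot)\rangle$ and $|h|\le1$, then $\sum_{|S|\ge2}|\nabla_Sa(m)|^2\le C/T$. Terms with $|S|>P$ vanish.

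*Proof.* A coordinate of degree $p$ involves positions $j_1,\dots,j_p$. In both $\Phi$ and $\bar\Phi$, it is $T^{-(p-1)/2}$ times a polynomial in those blocks, of bounded degree and with bounded coefficients. The two coordinates agree when the positions are distinct.

There are $O(T^{p-1})$ coordinates with a repeated position, which proves the first claim. Only $O(T^{p-2})$ of these involve any given position. The squared derivative of each is at most $CT^{1-p}\sum_r|v_{j_r}|^2$. Summing proves the second claim.

At most $CT^{p-|S|}$ coordinates of degree $p$ involve every position of $S$. By Cauchy–Schwarz, $|\nabla_Sa|^2$ is at most $CT^{1-|S|}$ times the sum of the squared entries of $h$ on such coordinates. Each entry is counted for at most $2^P$ sets $S$. ∎

**Lemma 2 (slack).** Suppose a scheme satisfies $s_l\le\xi'(q_{l-1})+\delta$ for all $l$. Then there is an admissible scheme with the same martingale whose value is smaller by at most $\sqrt{d\delta}$.

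*Proof.* Remove the first $\delta$ units of variance from $W$. If this cuts through an increment, split that increment into two independent Gaussians using fresh noise, and add the noise to the filtration at that step. The remaining walk has variances $(s_l-\delta)_+$. The removed part has expected norm at most $\sqrt{d\delta}$, and $|M_L|\le1$. ∎

**Lemma 3 (pinning).** Let $X\in\mathcal X$ be random, and let $U$ be a uniform position independent of $X$ and a $\sigma$-field $\mathcal G$ jointly. Then
$$\mathbb E\big|\mathbb E[X\mid\mathcal G,U,X_U]\big|^2-\mathbb E\big|\mathbb E[X\mid\mathcal G]\big|^2\ge\frac1T\,\mathbb E\|\operatorname{Cov}(X\mid\mathcal G)\|_F^2.$$

*Proof.* Condition on $\mathcal G$. For a scalar coordinate $f$ of $X$ and a unit vector $w$, we have $\operatorname{Var}\langle w,X_j\rangle\le1$. Hence $\operatorname{Cov}(f,\langle w,X_j\rangle)^2\le\operatorname{Var}\mathbb E[f\mid X_j]$. Maximize over $w$, sum over $f$, and average over $j$. ∎

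**Lemma 4 (completion).** Let $Y$ be a continuous $\mathbb R^d$-valued $(\mathcal G_s)$-martingale starting at zero, with quadratic variation matrix $Q$. Let $0=\tau_0\le\dots\le\tau_L$ be bounded stopping times with $Q(\tau_l)\preceq l\delta I$, where $\delta>0$. For any $\Delta$-valued random variable $\chi$, there is a scheme with
$$s_l=l\delta,\qquad q_l\ge\mathbb E\big|\mathbb E[\chi\mid\mathcal G_{\tau_l}]\big|^2,\qquad\text{value}=\mathbb E\langle\chi,Y(\tau_L)\rangle.$$

*Proof.* Write $Y_l,Q_l,\mathcal K_l$ for $Y,Q,\mathcal G$ at $\tau_l$. Take fresh independent standard Gaussian vectors $N_0,\dots,N_L$. We construct $W$ backwards so that, given $\mathcal K_l$,
$$W_l-Y_l\sim\mathcal N(0,l\delta I-Q_l).\tag{4}$$
Start with $W_L=Y_L+(L\delta I-Q_L)^{1/2}N_L$.

Suppose (4) holds at $l+1$. The process $\exp(\mathrm i\langle w,Y\rangle+\frac12w^\top Qw)$, stopped at $\tau_L$, is a bounded martingale. Optional stopping shows that, given $\mathcal K_l$, the vector $D=W_{l+1}-Y_l$ is centered Gaussian with covariance $\Sigma=(l+1)\delta I-Q_l\succeq\delta I$. Set
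$$Z_{l+1}=\delta\Sigma^{-1}D+(\delta I-\delta^2\Sigma^{-1})^{1/2}N_l,\qquad W_l=W_{l+1}-Z_{l+1}.$$
Given $\mathcal K_l$, the vectors $Z_{l+1}$ and $D-Z_{l+1}$ are independent centered Gaussians with covariances $\delta I$ and $\Sigma-\delta I$. This proves (4) at $l$, and in particular $W_0=0$.

The vectors $W_0,\dots,W_{l-1}$ are determined by $\mathcal K_l$, $W_l$ and $N_0,\dots,N_{l-1}$. Therefore $Z_{l+1}$ is independent of $\mathcal F_l=\mathcal K_l\vee\sigma(W_0,\dots,W_l)$. Take $M_l=\mathbb E[\chi\mid\mathcal F_l]$. Jensen's inequality gives the bound on $q_l$, and the independence of $N_L$ gives the value. ∎

**Lemma 5 (regularity).** We have $\mathbb E\max_{\mathcal X}G^2\le CT^2$. With probability tending to one, uniformly on $\Delta^T$,
$$|\nabla G|\le C\sqrt T,\quad\|\nabla^2G\|_{\rm op}\le C,\quad|\nabla\Upsilon-\nabla G|\le C\sqrt{\log T},\quad|\Upsilon-G|\le C\sqrt{T\log T}.$$

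*Proof.* The moment bound is a union bound over $A^T$ Gaussians of variance $T\xi(1)$. A net argument shows that each tensor in $J$ has norm at most $C\sqrt T$ as a multilinear form, with high probability. This gives the first two uniform bounds.

For fixed $m$ and unit $v$, Lemma 1 bounds the variance of $\partial_v(\Upsilon-G)(m)$ by $C/T$. Take a union bound over a net of pairs $(m,v)$ of sufficiently small inverse-polynomial mesh, which has size $e^{O(T\log T)}$. Between net points, use that $|J|$ is polynomially bounded with high probability. This proves the third bound. The fourth follows by integrating from $m=0$, where $\Upsilon-G$ has bounded variance. ∎

### A.2 Theorem 1

Suppose the claim fails for some $\kappa$. Along a sequence $T\to\infty$, there are then algorithms with $n=o(T^2)$ queries for which the event $\mathcal E=\{G(X)\ge(\Lambda+\kappa)T\}$ has probability $e^{-o(T)}$.

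By fixing the private randomness, we may take the algorithms to be deterministic. Append the query $\Phi(X)$ and orthonormalize. With $a_i=\langle v_i,\bar\Phi(\cdot)\rangle$, we have
$$G(X)=\sum_{i=1}^ny_i\,a_i(X),\qquad\sum_{i=1}^na_i(X)^2\le T\xi(1).\tag{5}$$
Realize the answers as increments $y_i=\beta_i-\beta_{i-1}$ of a Brownian motion on $[0,n]$. Both $X$ and $\mathcal E$ are determined by $\beta$. **From now on, all probabilities and expectations are conditional on $\mathcal E$.**

Fix $\varepsilon,\delta\in(0,1)$. Terms $o(1)$ are taken with these two numbers fixed. We will prove
$$\mathbb E\,G(X)/T\le\Lambda+C\sqrt\varepsilon+\sqrt{3d\delta}+o(1).\tag{6}$$
For small $\varepsilon$ and $\delta$, this contradicts the definition of $\mathcal E$.

**Step 1: linearization at a noisy copy.** Let $\eta_1,\dots,\eta_T$ be independent Bernoulli($\varepsilon$) variables, independent of $\beta$. Put
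$$u_j=\eta_jX_j/\varepsilon=(1+\zeta_j)X_j.$$
The $\zeta_j$ are independent and centered, with variance at most $1/\varepsilon$. Thus the products $\zeta^S=\prod_{j\in S}\zeta_j$ are orthogonal given $\beta$.

Let $a_i^S=\langle\nabla_Sa_i(X),\bigotimes_{j\in S}X_j\rangle$. Since $a_i$ is affine in each block,
$$a_i(u)=\sum_Sa_i^S\zeta^S,\qquad\langle\nabla a_i(u),u-X\rangle=\sum_S|S|\,a_i^S\zeta^S.$$
Consequently,
$$a_i(X)=a_i(u)+\langle\nabla a_i(u),X-u\rangle+r_i,\qquad r_i=\sum_{|S|\ge2}(|S|-1)a_i^S\zeta^S.\tag{7}$$
Lemma 1 gives
$$\mathbb E[r_i\mid\beta]=0,\qquad\sum_i\mathbb E\,r_i^2\le C\varepsilon^{-P}n/T=o(T).\tag{8}$$

Define $b_{ij}=\nabla_ja_i(u)\in\mathbb R^d$ and $D_j^2=\sum_i|b_{ij}-\nabla_ja_i(X)|^2$. The expansion of $b_{ij}-\nabla_ja_i(X)$ contains only the derivatives $\nabla_{S\cup\{j\}}a_i(X)$ with $S\ne\emptyset$ and $j\notin S$. Orthogonality and Lemma 1 therefore give
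$$\frac1T\sum_j\mathbb E\,D_j^2\le C\varepsilon^{-P}n/T^2=o(1).\tag{9}$$

**Step 2: the observer's filtration.** Let $U_1,U_2,\dots$ be fresh independent uniform positions. Let $(\mathcal G^k_s)$ be the usual augmentation of the filtration generated by $\beta$ up to time $s$ and by the initial information
$$\eta,\quad u,\quad(U_1,X_{U_1}),\dots,(U_k,X_{U_k}).$$
The vector $b_{ij}$ is $\mathcal G^0_{i-1}$-measurable. Set $b_j(s)=b_{ij}$ for $s\in(i-1,i]$. With $L=\lceil\xi'(1)/\delta\rceil+1$, define for $0\le l\le L$
$$Q_j(s)=\int_0^sb_jb_j^\top,\qquad\tau_{jl}=\inf\{s:\|Q_j(s)\|_{\rm op}\ge l\delta\}\wedge n.$$
These are $\mathcal G^0$-stopping times, and they do not depend on $k$.

Put $K=\lceil\sqrt T\rceil$. For each such stopping time $\tau$, Lemma 3 and $|X|^2=T$ give, by telescoping,
$$\sum_{k<K}\mathbb E\|\operatorname{Cov}(X\mid\mathcal G^k_\tau)\|_F^2\le T^2.$$
We can therefore choose one $k<K$ such that, writing $\mathcal G=\mathcal G^k$,
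$$\frac1T\sum_{j,l}\mathbb E\|\operatorname{Cov}(X\mid\mathcal G_{\tau_{jl}})\|_F^2\le\frac{(L+1)T^2}{K}=o(T^2).\tag{10}$$

**Step 3: one martingale per position.** Given the initial information, the law of $\beta$ is Wiener measure conditioned on $\mathcal E$ and on the revealed actions. Its relative entropy with respect to Wiener measure is, on average, at most
$$(\varepsilon T+K)\log A+o(T).$$
The first term bounds the entropy of the revealed actions given their positions. The second is the cost of conditioning on $\mathcal E$.

Apply Föllmer's theorem for each of the finitely many values of the initial information. We obtain a $\mathcal G$-Brownian motion $\tilde\beta_s=\beta_s-\int_0^s\varphi$. The variables $\varphi_i=\int_{i-1}^i\varphi$ satisfy $\sum_i\mathbb E\varphi_i^2\le C\varepsilon T$ for large $T$.

Let $Y_j(s)=\int_0^sb_j\,d\tilde\beta$, a martingale with quadratic variation $Q_j$. Multiply (7) by $y_i-\varphi_i$ and take expectations. The term $a_i(u)-\langle\nabla a_i(u),u\rangle$ is $\mathcal G_{i-1}$-measurable, so it contributes zero. Also $\mathbb E\,y_ir_i=0$ by (8). Summing over $i$ gives the exact identity
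$$\mathbb E\,G(X)=\sum_j\mathbb E\langle X_j,Y_j(n)\rangle+\sum_i\mathbb E\,\varphi_i\big(a_i(X)-r_i\big).$$
By Cauchy–Schwarz, (5) and (8),
$$\frac{\mathbb E\,G(X)}T\le\frac1T\sum_j\mathbb E\langle X_j,Y_j(n)\rangle+C\sqrt\varepsilon+o(1).\tag{11}$$

**Step 4: bounding the quadratic variation.** Let $\mu(s)=\mathbb E[X\mid\mathcal G_s]$, in its right-continuous version, and let $\rho(s)=|\mu(s)|^2/T$. Note that $\rho(n)=1$.

Fix $j$, a stopping time $\tau$ and a unit vector $w\in\mathbb R^d$. Let $\psi(x)$ be the derivative of $\bar\Phi$ at $x$ in direction $w$ in block $j$. Then
$$\langle w,b_{ij}\rangle=\langle v_i,\psi(X)\rangle+\langle w,b_{ij}-\nabla_ja_i(X)\rangle.$$
On $\{s<\tau\}$, both $b_j(s)$ and $v_{\lceil s\rceil}$ are $\mathcal G_\tau$-measurable. Take $i=\lceil s\rceil$, multiply by $\mathbf 1_{\{s<\tau\}}$, condition on $\mathcal G_\tau$, and take norms in $L^2[0,n]$. Bessel's inequality yields
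$$\big(w^\top Q_j(\tau)w\big)^{1/2}\le\big|\mathbb E[\psi(X)\mid\mathcal G_\tau]\big|+\mathbb E[D_j\mid\mathcal G_\tau].$$

Let $X'$ be a conditionally independent copy of $X$ given $\mathcal G_\tau$. By (3) and Lemma 1,
$$\big|\mathbb E[\psi(X)\mid\mathcal G_\tau]\big|^2=\mathbb E[\xi'(R(X,X'))\mid\mathcal G_\tau]+O(T^{-1/2}).$$
Write $\Sigma_\tau=\operatorname{Cov}(X\mid\mathcal G_\tau)$. The conditional mean of $R(X,X')$ is $\rho(\tau)$, and its conditional variance is
$$\frac{2\mu(\tau)^\top\Sigma_\tau\mu(\tau)+\|\Sigma_\tau\|_F^2}{T^2}\le\frac{3\|\Sigma_\tau\|_F}{T}.$$
Since $\xi'$ is Lipschitz on $[-1,1]$, maximizing over $w$ gives
$$\|Q_j(\tau)\|_{\rm op}^{1/2}\le\Big(\xi'(\rho(\tau))+C\sqrt{\|\Sigma_\tau\|_F/T}+CT^{-1/2}\Big)^{1/2}+\mathbb E[D_j\mid\mathcal G_\tau].\tag{12}$$

**Step 5: the constraint.** For $0\le l<L$, let $t_l$ be the least $t\in[0,1]$ with $\xi'(t)\ge(l-1)\delta$. It exists by the choice of $L$. Define a stopping time common to all positions,
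$$\sigma_l=\inf\{s:\rho(s)\ge t_l\}\le n.$$
On $\{\tau_{jl}<\sigma_l\}$ we have $\|Q_j(\tau_{jl})\|_{\rm op}=l\delta$, whereas $\xi'(\rho(\tau_{jl}))<(l-1)\delta$. So (9), (10), (12) and Markov's inequality imply
$$\frac1T\sum_j\Pr(\tau_{jl}<\sigma_l)=o(1).$$
Each $|\mu_j|^2$ is a submartingale in $[0,1]$. Hence
$$\mathbb E|\mu_j(\tau_{jl})|^2\ge\mathbb E|\mu_j(\tau_{jl}\wedge\sigma_l)|^2\ge\mathbb E|\mu_j(\sigma_l)|^2-\Pr(\tau_{jl}<\sigma_l).$$
Averaging over $j$ and using $\rho(\sigma_l)\ge t_l$, we find
$$\frac1T\sum_j\mathbb E|\mu_j(\tau_{jl})|^2\ge t_l-o(1).\tag{13}$$

**Step 6: the scheme.** At $\tau=n$, (12) reads $\|Q_j(n)\|_{\rm op}^{1/2}\le\sqrt{\xi'(1)}+o(1)+D_j$. Since $L\delta\ge\xi'(1)+\delta$, (9) gives
$$\frac1T\sum_j\Pr(\tau_{jL}<n)=o(1),\qquad\frac1T\sum_j\mathbb E\operatorname{tr}Q_j(n)=O(1).$$
By Cauchy–Schwarz, replacing $Y_j(n)$ with $Y_j(\tau_{jL})$ changes (11) by $o(1)$.

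For each $j$, apply Lemma 4 to $Y_j$, the times $\tau_{jl}$ and $\chi=X_j$. Mix the resulting schemes by drawing $j$ uniformly at time zero. The mixture has $s_l=l\delta$ and value $T^{-1}\sum_j\mathbb E\langle X_j,Y_j(\tau_{jL})\rangle$. By (13), $\xi'(q_l)\ge(l-1)\delta-o(1)$ for $l<L$. Thus $s_{l+1}\le\xi'(q_l)+3\delta$ for large $T$.

Lemma 2 bounds this value by $\Lambda+\sqrt{3d\delta}$. Together with (11), this proves (6). ∎

### A.3 Theorem 2 and Corollary 1

**Step 1: choosing the maps.** Take an admissible scheme with value close to $\Lambda$. Let $M'$ be an independent centered martingale in $\Delta$ with positive, strictly increasing second moments. Replace $M$ by $(1-2\varepsilon)M+\varepsilon M'$ and apply Lemma 2. At a cost of $O(\sqrt\varepsilon)$, we may therefore assume
$$M_l\in(1-\varepsilon)\Delta,\qquad0<q_0<\dots<q_L.$$

Each increment of $W$ is independent of the past. Sampling successive conditional laws thus represents $M_l$ as a function of $W_1,\dots,W_l$ and an independent Gaussian seed $\omega$. Realize $W_l=\mathbf W(s_l)$ for a Brownian motion $\mathbf W$ in $\mathbb R^d$.

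Put $\bar s_0=0$ and $\bar s_l=\xi'(q_{l-1})\ge s_l$. These times increase strictly. Let $N_l$ be the standardized increment of $\mathbf W$ over $[\bar s_{l-1},\bar s_l]$. Then $W_1,\dots,W_l$ are determined by $N_1,\dots,N_l$ and finitely many Brownian bridge values. The bridge values are independent of all the $N_k$, and we add them to $\omega$. This gives $M_l=F_l(\omega,N_1,\dots,N_l)$ for measurable maps $F_l$.

For any such family of maps, compute $c_{lk}$ as in Algorithm 1 from the matrix $\big(\xi'(\mathbb E\langle F_{i-1},F_{k-1}\rangle)\big)_{i,k\le L}$, and put
$$\mathcal V(F)=\sum_{l=1}^L\Big(\sum_{k\le l}c_{lk}\,\xi'(\mathbb E\langle F_{k-1},F_L\rangle)\Big)\mathbb E\langle N_l,F_L\rangle.$$
For our maps, $\mathbb E\langle F_i,F_k\rangle=q_{\min(i,k)}$. This matrix and $(\bar s_{\min(i,k)})_{1\le i,k\le L}$ are positive definite, and the inner sum equals $\sqrt{\bar s_l-\bar s_{l-1}}$. Therefore
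$$\mathcal V(F)=\mathbb E\langle\mathbf W(\bar s_L),M_L\rangle=\mathbb E\langle W_L,M_L\rangle.$$
Approximate each $F_l$ in $L^2$ by a Lipschitz map into $(1-\varepsilon)\Delta$. By continuity, we can keep both matrices positive definite and arrange that $\mathcal V(F)\ge\Lambda-\kappa/2$. Constants may now depend on these maps and on $\varepsilon$, but not on $B$ or $T$.

**Step 2: exact gradients.** First run the algorithm with $g^l=\nabla G(m^{l-1})$. Define linear maps
$$\mathsf V_lv=\sum_{k\le l}c_{lk}\,\partial_{\Pi_lv}\Phi(m^{k-1}),$$
so that $z^l=\mathsf V_l^\top J$. For $i\le l$, the $\xi''$ terms of (3) vanish in $\langle\mathsf V_lv,\mathsf V_iv'\rangle$, because $\Pi_lv$ is orthogonal to $m^0,\dots,m^{l-1}$. The choice of $c_{lk}$ then gives
$$\mathsf V_l^\top\mathsf V_i=\mathbf 1_{\{i=l\}}\Pi_l.$$
By Gaussian conditioning, $z^l$ has law $\mathcal N(0,\Pi_l)$ given the seeds and $z^1,\dots,z^{l-1}$. Given the seeds and all the $z^l$, the variable $G(m^L)$ has variance $O(T)$. By (3), its conditional mean is
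$$\sum_l\Big(\sum_{k\le l}c_{lk}\,\xi'(R(m^{k-1},m^L))\Big)\langle z^l,m^L\rangle.$$

We may write $z^l=\Pi_lN^l$ with independent standard Gaussian vectors $N^l\in\mathbb R^{Td}$, and $\mathbb E|z^l-N^l|^2\le l$. The maps $F_l$ are bounded and Lipschitz. The law of large numbers therefore gives, in probability,
$$R(m^i,m^k)\to\mathbb E\langle F_i,F_k\rangle,\qquad\langle z^l,m^L\rangle/T\to\mathbb E\langle N_l,F_L\rangle.$$
Applied round by round, this also shows that early stopping has vanishing probability. Hence $G(m^L)/T\to\mathcal V(F)$ in probability, and Lemma 5 gives $\mathbb E\,\Upsilon(m^L)/T\to\mathcal V(F)$.

**Step 3: sampled gradients.** Condition on a $J$ satisfying Lemma 5. Changing $x_j$ changes $G(x)$ by at most $2|\nabla_jG(x)|+C$. The Efron–Stein inequality thus gives $\operatorname{Var}_{\pi^m}G\le CT$ for every $m$.

On $((1-\varepsilon)\Delta)^T$, the score in (1) has squared norm at most $CT$. So (1) has second moment at most $CT^2$. Including the bias bounded in Lemma 5, an average of $BT$ copies differs from $\nabla G$ at the current iterate by an error $\epsilon^l$ with
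$$\mathbb E|\epsilon^l|^2\le CT/B+o(T).$$

Couple the exact and sampled runs through the same $J$ and seeds. With probability tending to one, the matrices $\Gamma_l$ and $(R(m^i,m^k))_{i,k<l}$ of the exact run have eigenvalues bounded away from zero. Each $z^l$ is a linear combination of iterates and gradients. Near such a run, its coefficients are smooth functions of their normalized inner products.

After dividing all vectors by $\sqrt T$, each round is therefore Lipschitz on a neighborhood of fixed radius, uniformly in $T$. The map $\nabla G$ is also Lipschitz. By induction, the two final iterates differ by at most $C\max_l|\epsilon^l|$ whenever this maximum is below a fixed multiple of $\sqrt T$.

The exceptional events have total probability at most $C/B+o(1)$. Lemma 5 and Cauchy–Schwarz bound the loss in expected return by $CT/\sqrt B+o(T)$. Choosing $B$ large proves Theorem 2. ∎

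For Corollary 1, Gaussian conditioning and Cauchy–Schwarz give
$$\mathbb E\,G(X)=\mathbb E\Big\langle\sum_iy_iv_i,\Phi(X)\Big\rangle\le\sqrt{nT\xi(1)}.$$
A uniform output has expected return zero, so the first limit follows. The second follows from Theorems 1 and 2 and the moment bound in Lemma 5. ∎

### A.4 Proposition 1

**Upper bound.** The covariance of $\Upsilon(m)$ and $\Upsilon(m')$ is $T\,\mathbb E\,\xi(R(x,x'))$, for independent $x\sim\pi^m$ and $x'\sim\pi^{m'}$. If $m'$ is uniform after position $k$, this depends only on the first $k$ blocks of $m$. Hence the increments $V(x,z)-V(x)$ beyond prefixes $x$ of length $k$ are independent of all rollout values at lengths at most $k$. In particular, they are independent of $\mathcal S_k$.

Divide the positions into a fixed number of nearly equal blocks. Consider a block $(k,k']$ and a fixed prefix $x$ of length $k$. For two continuations $z,z'$ across the block, Lemma 1 gives
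$$\mathbb E\big(V(x,z)-V(x,z')\big)^2\le\xi'(k'/T)\,|z-z'|^2+C.$$
Compare with a linear Gaussian process in $z$, plus independent noise of bounded variance at each $z$. The Sudakov–Fernique inequality yields
$$\mathbb E\max_z\big(V(x,z)-V(x)\big)\le(k'-k)\,g_A\sqrt{\xi'(k'/T)}+C\sqrt T.$$
By Gaussian concentration, also maximizing over $x\in\mathcal S_k$ adds at most $C\sqrt{T\log K}=o(T)$. Sum over the blocks, let $T\to\infty$, and then let the number of blocks grow. This proves the upper bound.

**Greedy decoding.** The increment after a prefix $x$ of length $k$ is $\langle\nabla_{k+1}\Upsilon(x,0),e_a\rangle$. The gradient is Gaussian given the past, with covariance $\xi'(k/T)I+O(T^{-1/2})$ by (3) and Lemma 1. Summing the expected maxima gives $(\Lambda_{\rm tree}+o(1))T$.

**Strict inequality.** Put $f(w)=\max_a\langle e_a,w\rangle$. For even $L$, take $s_l=\xi'((l-1)/L)$ for $l\ge1$. Let $\tau$ be any stopping time whose law is uniform on $\{1,\dots,L\}$. Let $M_L$ be a vertex attaining $f(W_\tau)$, and set $M_l=\mathbb E[M_L\mid\mathcal F_l]$. Then $q_l\ge\Pr(\tau\le l)=l/L$, so the scheme is admissible. Its value is $\mathbb Ef(W_\tau)$, which tends to $\Lambda_{\rm tree}$ if $\tau$ is independent of $W$.

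Now draw $l$ uniformly from $\{1,\dots,L/2\}$ at time zero, and put $t=(l-1)/L$. The expected gain from waiting until $l+L/2$ is $h_t(W_l)$, where
$$h_t(w)=\mathbb Ef\Big(w+\sqrt{\xi'(t+\tfrac12)-\xi'(t)}\,N\Big)-f(w).$$
Wait if $h_t(W_l)$ exceeds its median, and otherwise stop at $l$. Randomize ties so that each choice has probability one half. Then $\tau$ is still uniform. Relative to a fair coin, the gain given $l$ is $\frac12\min_b\mathbb E|h_t(W_l)-b|$.

The function $h_t$ is continuous, is positive at zero, and tends to zero along the ray through $e_1$. The gain is therefore positive and continuous in $t\in[\frac14,\frac12]$. Its average over $l$ is bounded away from zero as $L\to\infty$, so $\Lambda>\Lambda_{\rm tree}$. ∎

### A.5 Proposition 2

**The threshold.** We have $g_A\sim\sqrt{2\log A}$ and $\int_0^1\sqrt{\xi'}=2\sqrt p/(p+1)$. Proposition 1 therefore gives the lower bound on the limit.

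For the upper bound, take any admissible scheme. Randomized rounding lets us assume that $M_L$ is a vertex, without changing the value. Fix an integer $k$. For $1\le i\le k$, let $l_i$ be the first index with $q_{l_i}\ge i/k$. Then $s_{l_i}\le\xi'(i/k)$.

Let $\mathcal L_i$ be the set of vertices to which $\pi^{M_{l_i}}$ gives probability at least $1/k$. It has at most $k$ elements. Since $|m|^2\le\sum_a\pi^m(a)^2$ for $m\in\Delta$,
$$\Pr(M_L\in\mathcal L_i)\ge q_{l_i}-1/k\ge(i-1)/k.$$
Also $M_L\in\mathcal L_k$ almost surely. Let $\iota$ be the least $i$ with $M_L\in\mathcal L_i$. Then
$$\begin{aligned}\langle M_L,W_L\rangle\le{}&\sqrt{2\xi'(\iota/k)\log A}+\sum_{i=1}^k\Big(f(W_{l_i})-\sqrt{2s_{l_i}\log A}\Big)_+\\&+\sum_{i=1}^k\sum_{e\in\mathcal L_i}|\langle e,W_L-W_{l_i}\rangle|.\end{aligned}$$
The expectations of both sums are bounded in terms of $k$ and $p$ alone. For the first, use a Gaussian union bound. For the second, use that $W_L-W_{l_i}$ is independent of $\mathcal L_i$. The bound on the law of $\iota$ now gives
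$$\limsup_{A\to\infty}\frac{\Lambda}{\sqrt{2\log A}}\le\int_0^1\sqrt{\xi'(\min\{1,t+2/k\})}\,dt.$$
Letting $k\to\infty$ proves the limit.

**The optimum.** We combine a second moment bound with concentration, following Frieze (1990). Let $S$ count the sequences with $G(x)\ge T\sqrt{2\log A}$. The Gaussian tail estimate gives $\mathbb ES\ge c_A/\sqrt T$ for some $c_A>0$.

Two sequences that agree in $rT$ positions have $|R|\le r+1/d$, and their correlation is $R^p\le R^2$. Bounding the tail of the sum of their returns, both are counted with probability at most
$$A^{-2T/(1+R^2)}\le A^{-(2-|R|)T}.$$
There are at most $\binom T{rT}A^{(2-r)T}$ such ordered pairs. Thus $\mathbb ES^2\le2^TA^{T/d}\le4^T$, and
$$\Pr(S>0)\ge c_A^2\,4^{-T}/T.$$
If $\mathbb E\max_{\mathcal X}G\le(\sqrt{2\log A}-2)T$, Gaussian concentration would give $\Pr(S>0)\le e^{-2T}$. This is impossible for large $T$.

Finally, $G$ is a sum of terms that each depend on at most $p$ positions. By inclusion–exclusion, it is determined on $\mathcal X$ by its values within Hamming distance $p$ of any fixed sequence. These values take $O(T^p)$ episodes to observe, after which exhaustive computation finds a maximizer. ∎
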